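# Training linear optical meshes without overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational learning of an $M$-mode linear optical unitary when the trained variables are the physical phases of an ideal mesh of nearest-neighbor Mach–Zehnder interferometers. This parametrization is singular and can create spurious local minima. We prove that on every universal mesh, including the triangular and rectangular meshes with exactly $M^2$ phases, the coherent state empirical risk has no spurious local minimum for almost every target and training set of size $T\ge M$. On the triangular mesh, gradient descent with a small fixed step then converges to the target from almost every starting point. We also prove a polynomial bound for every target and every universal mesh with $M^2$ phases. It applies to gradient descent on the least squares risk, started at a Haar random unitary, with slightly randomized labels that are switched on gradually. The number of steps is polynomial in $M$, the condition number of the training set, and the inverses of the accuracy and the failure probability.

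## I. Introduction

Programmable linear optical circuits are commonly built as meshes of Mach–Zehnder interferometers that couple adjacent modes. The triangular [1] and rectangular [2] meshes realize every $M$-mode linear optical unitary with $M^2$ phase shifters, the least possible number. A cascade of single-bin delay loops has the same nearest-neighbor structure in time [3]. In variational learning, a local optimizer adjusts the phases until the mesh reproduces an unknown circuit on a set of training states.

Volkoff and Sornborger [4] formulated this task for coherent training states and proved generalization bounds for the minimizer of the empirical risk. They left open whether a local optimizer can find that minimizer on a physical mesh. Their numerical work avoids the issue by optimizing over matrix elements.

The issue matters in practice. Simulated rectangular meshes train slowly from uniformly random phases, and do better with Haar initialization or redundant layers [5]. Local minima are observed on continuously coupled chips [6]. Bounds on the size of gradients [7] do not determine where training ends. Self-configuration methods [8,9] do succeed, but they null interferometers in a prescribed order instead of minimizing one risk over all phases.

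On the unitary group itself, fidelity-type costs have no spurious local minima [10]. A parametrization preserves local minimality for all costs only if it is an open map [11], and meshes are not open. The usual remedy in variational quantum algorithms is overparametrization [12,13], since underparametrized circuits can have many traps [14]. A general genericity argument for quantum control landscapes [15] has counterexamples [16]. To our knowledge, no global convergence theorem was available for gradient training of the standard meshes.

We prove three results for ideal nearest-neighbor meshes.

1. A universal mesh has no spurious local minima for almost all data. With exact labels, no barrier separates any setting from a global minimizer, whatever the target (Theorem 1).
2. On the triangular mesh, ordinary gradient descent finds a global minimizer for almost all data and starting points (Theorem 2).
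3. On any universal mesh with $M^2$ phases, gradient descent with Haar initialization and gradually introduced noisy labels learns every target in polynomial time, given a polynomially conditioned training set (Theorem 3).

The proofs use the classical geometry of Bruhat cells and Bott–Samelson maps [17,18]. Theorem 3 also borrows the strategy of randomized homotopy methods [19], in which a random path misses a singular set of real codimension two.

Throughout, $M\ge2$ and $n=M^2$. A coherent state is labeled by its amplitude $x\in\mathbb C^M$, and a circuit $V\in U(M)$ maps $|x\rangle$ to $|Vx\rangle$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^\dagger B$, and $\|\cdot\|$ is the associated norm. The tangent space of $U(M)$ at $V$ is $\mathcal T_V$, and $\Pi_V$ is the orthogonal projection onto it. The span of the first $j$ basis vectors is $\mathbb C^j$, and $E_{jk}$ is a matrix unit. The letter $C$ denotes absolute constants.

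Phases are treated as algebraic variables through their sines and cosines. We use the following facts about semialgebraic sets and maps, which also hold for bounded subanalytic ones [20]. Dimension is additive over fibers and does not increase under maps. A subset of a manifold has interior if it has full dimension, and is null otherwise. A map onto an open set has a $C^2$ section on a smaller open set. Every such set is a finite union of submanifolds and has finitely many components, each path connected.

## II. Nearest-neighbor meshes

**Definition 1.** A *mesh* is a sequence $m_1,\dots,m_L\in\{1,\dots,M-1\}$ together with the map

$$V(\theta)=G_1G_2\cdots G_LD .$$

Here $D$ is a diagonal unitary, and $G_t$ acts on modes $m_t,m_t+1$ as

$$\begin{pmatrix}e^{i\phi_t}&0\\0&1\end{pmatrix}\mathsf H\begin{pmatrix}e^{i\alpha_t}&0\\0&1\end{pmatrix}\mathsf H,\qquad \mathsf H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

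The vector $\theta$ lists the $\phi_t$, the $\alpha_t$ and the phases of $D$. The mesh is *universal* if its image is $U(M)$. It is *minimal* if it is universal and $L=M(M-1)/2$.

A gate is in the *bar* state if $\alpha_t=0$ and in the *cross* state if $\alpha_t=\pi$. The triangular mesh is $V=K_1\cdots K_{M-1}D$, where the chain $K_k$ consists of gates with $m=M-1,M-2,\dots,k$ from left to right. The triangular and rectangular meshes are minimal [1,2].

A *critical value* is a unitary $V(\theta)$ for which $dV_\theta$ is not onto $\mathcal T_V$. By Sard's theorem, the critical values form a set of dimension less than $n$.

Put $V_t=G_1\cdots G_t$ and $V_0=I$. Inserting an anti-Hermitian generator $u$ to the left of gate $t$ produces the tangent vector

$$[u]_t=V_{t-1}uV_{t-1}^\dagger V,\qquad 1\le t\le L+1 .$$

Let $\mathfrak k_t$ be the space of anti-Hermitian matrices that are diagonal outside the block of gate $t$. Define, supported on that block,

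$$I_t=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad Z_t=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad S_t(\phi)=\begin{pmatrix}0&e^{i\phi}\\e^{-i\phi}&0\end{pmatrix}.$$

Then $\mathfrak k_t$ is spanned by diagonal generators, $iS_t(\phi_t)$ and $iS_t(\phi_t+\pi/2)$.

**Lemma 1.**

(a) For diagonal anti-Hermitian $d$, inserting $e^{sd}$ to the left of gate $t$ gives $V(\theta+sk)$. The vector $k$ involves only $\phi_t,\dots,\phi_L$ and $D$, and its entries have size at most $2\|d\|$. In particular, $[d]_t=dV(k)$.

(b) One has

$$2\,\partial_{\alpha_t}V=[iI_t]_t+[iS_t(\phi_t)]_t,\tag{1}$$

$$\sin\alpha_t\,[iS_t(\phi_t+\pi/2)]_t=\cos\alpha_t\,[iZ_t]_t-[iZ_t]_{t+1}.\tag{2}$$

(c) If $\sin\alpha_t=0$, there is a line $\theta+sk$ along which $V$ and $V_{t-1}$ are constant and $\phi_t$ advances by $s$.

*Proof.* A diagonal unitary passes to the right through a gate if the difference of its two phases on the block is added to $\phi_t$. The first of those two phases is then replaced by the second. Repeating this up to $D$ proves (a).

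Part (b) follows from $2(\partial_{\alpha_t}G_t)G_t^\dagger=iI_t+iS_t(\phi_t)$ and $G_tZ_tG_t^\dagger=\cos\alpha_t\,Z_t-\sin\alpha_t\,S_t(\phi_t+\pi/2)$.

If $\sin\alpha_t=0$, advancing $\phi_t$ multiplies $G_t$ on the right by a diagonal unitary. By (a), later phases can cancel it. This proves (c). ∎

The singularities of a mesh are organized by the ranks of the lower left submatrices of $V$. A *cell* is the set of unitaries with given values of all these ranks. We recall the standard facts [18].

Let $\mathcal R$ be the group of invertible upper triangular matrices. The cells are the sets $U(M)\cap\mathcal Rw\mathcal R$, where $w$ is a permutation matrix. These intersections are transversal. Hence each cell $\mathcal C$ is a manifold, and its tangent vectors at $V$ have the form $\beta V+V\beta'$ with $\beta,\beta'$ upper triangular. Exactly one cell is open. It belongs to the order-reversing permutation, and consists of the unitaries whose lower left $k\times k$ blocks $V^{(k)}$ are all invertible.

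Let $s_t$ be the transposition of $m_t$ and $m_t+1$. The gate $G_t$ lies in $\mathcal R$ in the bar state, and in $\mathcal Rs_t\mathcal R$ otherwise. The product $\mathcal Rw\mathcal R\cdot\mathcal Rs_t\mathcal R$ equals $\mathcal Rws_t\mathcal R$ if $ws_t$ has more inversions than $w$. It always lies in $\mathcal Rw\mathcal R\cup\mathcal Rws_t\mathcal R$. Consequently, the transpositions of a minimal mesh exchange every pair of labels exactly once, and its unitary lies in the open cell exactly when no gate is in the bar state.

The next lemma says that the gates can always generate motion along the current cell, with no growth in the size of the generators.

**Lemma 2.** Let $\dot V=\beta V+V\beta'\in\mathcal T_V$ with $\beta,\beta'$ upper triangular. Then

$$\dot V=\sum_{t=1}^L[u_t]_t+[d]_{L+1},$$

where $u_t\in\mathfrak k_t$, $\|u_t\|\le3\|\beta\|$, and $d$ is diagonal and anti-Hermitian with $\|d\|\le\|\dot V\|$.

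*Proof.* Let $a(A)$ be the anti-Hermitian matrix with zero diagonal and the same strictly lower triangular part as $A$. Then $\|a(A)\|\le\sqrt2\|A\|$. Write $V_t^\dagger\beta V_t=a_t+\beta_t$ with $a_t=a(V_t^\dagger\beta V_t)$. The matrix $\beta_t$ is upper triangular, and $a_0=0$. Set

$$u_t=G_ta_tG_t^\dagger-a_{t-1}=\beta_{t-1}-G_t\beta_tG_t^\dagger .$$

The first expression is anti-Hermitian, with norm at most $2\sqrt2\|\beta\|$. The second is upper triangular outside the block of gate $t$. Hence $u_t\in\mathfrak k_t$.

The sum $\sum_t[u_t]_t$ telescopes to $V_La_LD=V\,a(V^\dagger\beta V)$. Since $V^\dagger\dot V=V^\dagger\beta V+\beta'$ is anti-Hermitian, $a(V^\dagger\beta V)$ is its off-diagonal part. Take $d$ to be its diagonal part. ∎

For an open box $Q$ of phases and $V\in V(Q)$, define

$$\mathcal D_Q(V)=\operatorname{span}\{\operatorname{im}dV_\theta:\ \theta\in Q,\ V(\theta)=V\}.$$

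These are the directions that become available after moving inside $Q$ without changing the unitary.

**Lemma 3.** For a universal mesh and $r<n$, the set $\mathcal Z_r=\{V\in V(Q):\dim\mathcal D_Q(V)\le r\}$ is empty or has dimension less than $r$.

*Proof.* By Lemma 1, $\mathcal D_Q(V)$ contains every $[u]_t$ with $u\in\mathfrak k_t$. The direction $[iS_t(\phi_t+\pi/2)]_t$ comes from (2) when $\sin\alpha_t\ne0$. Otherwise it comes from (1), applied along the line in part (c). Lemma 2 then shows that $\mathcal D_Q(V)$ contains the tangent space of the cell of $V$.

Suppose that the semialgebraic set $\mathcal Z_r$ has dimension at least $r$. Every cell that meets it has dimension at most $r$. Therefore $\mathcal Z_r$ contains a nonempty open subset $O$ of some $r$-dimensional cell $\mathcal C$. On $O$, the space $\mathcal D_Q$ equals the tangent space of $\mathcal C$.

Let $\mathcal X$ be the set of unitaries whose lower left ranks are at most those of $\mathcal C$. It is defined by the vanishing of certain minors, and $\mathcal C$ is relatively open in it. Since $r<n$, we have $\mathcal X\ne U(M)$. Choose $\theta\in Q$ with $V(\theta)\in O$, and a box $Q'\subset Q$ around $\theta$ with $V(Q')\cap\mathcal X\subset O$.

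By universality and analyticity, some point of $Q'$ maps outside $\mathcal X$. Move from $\theta$ to that point, changing one phase at a time. Some move, say of $\theta_l$, starts at a point $\theta'$ with $V(\theta')\in\mathcal X$ and makes one of the defining minors nonzero.

A single phase shifter changes $V$ by a rank-one matrix. Thus this minor has the form $a+be^{i\theta_l}$ along the move, with $b\ne0$. Its derivative at $\theta'$ is nonzero, whereas it vanishes identically on $\mathcal C$. So $\partial_lV(\theta')$ is not tangent to $\mathcal C$, although $V(\theta')\in O$. This is a contradiction. ∎

## III. Coherent state ERM on a mesh

We now consider empirical risk minimization (ERM). Let $X$ and $Y$ be $M\times T$ matrices, with $T\ge M$, whose columns are the training amplitudes $x_j$ and the labels $y_j$. The labels are *exact* for a target $U$ if $Y=UX$. The empirical risk is

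$$F(V)=\sum_{j=1}^T\psi\big(\|Vx_j-y_j\|^2\big),\qquad f(\theta)=F(V(\theta)),\tag{3}$$

where $\psi$ is analytic and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi'>0$.

The choice $\psi(s)=(1-e^{-s})/T$ is the risk of Ref. [4], measured through photon number parities in the continuous-variable SWAP test [21]. The choice $\psi(s)=s$ is the least squares risk. It is twice the mean photon count at the difference ports of the same apparatus.

Local minima need not be strict. A *second-order critical point* is a critical point with positive semidefinite Hessian. We first record the elementary situation on the group (compare [10]).

**Lemma 4.** Suppose that $\psi(s)=s$, or that $Y=UX$ with $X$ of rank $M$. Then every second-order critical point of $F$ on $U(M)$ is a global minimizer. In the second case it equals $U$.

*Proof.* Fix $V$, and put $p_j=\psi'(\|Vx_j-y_j\|^2)$ and $B=\sum_jp_jy_jx_j^\dagger$. Then

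$$\operatorname{grad}F(V)=-2\Pi_VB.\tag{4}$$

Concavity gives $F(V')\le F(V)-2\langle V'-V,B\rangle$, with equality at $V'=V$. If $V$ is second-order critical for $F$, it is therefore so for $-\langle\cdot,B\rangle$. The first and second derivatives along $Ve^{isH}$ show that $V^\dagger B$ is Hermitian and positive semidefinite. Thus $V$ is a polar factor of $B$, and it maximizes $\langle\cdot,B\rangle$. This settles the first case. In the second, $B=U\sum_jp_jx_jx_j^\dagger$ has the unique polar factor $U$. ∎

**Example.** A mesh can destroy this property. Take the triangular mesh with $M\ge3$ and $\psi(s)=s$. Let $u=(e_1-e_M)/\sqrt2$ and $P=I-uu^\dagger$. The target $U=I-2uu^\dagger$ swaps the first and last modes. Use exact labels with $XX^\dagger=P+uu^\dagger/50$. Then $f(0)>0$, and with $\Delta=V(\theta)-I$,

$$f(\theta)-f(0)=\|\Delta P\|^2-\|\Delta u\|^2/50 .$$

Suppose this is negative. Since $\Delta$ is normal, $\|P\Delta\|=\|\Delta P\|$. So $\Delta$ is within $\|\Delta\|/5$ of its orthogonal projection $(u^\dagger\Delta u)uu^\dagger$. It follows that $|V_{M1}|>\|\Delta\|/4\ge|V_{21}|/4$.

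On the other hand, $|V_{M1}|\le|\tan(\alpha/2)|\,|V_{21}|$, where $\alpha$ belongs to the gate of $K_1$ on modes $2,3$. These inequalities are incompatible near $\theta=0$. Hence $\theta=0$ is a spurious local minimum.

We will show that such data are exceptional in each of three settings. "Almost all" refers to Haar measure for $U$ and Lebesgue measure for $X$ and $Y$.

- **S1.** The function $\psi$ is arbitrary, the labels are exact, and the data are $(U,X)$.
- **S2.** The risk is least squares, $X$ is any fixed matrix of rank $M$, and the data are $Y$. This covers every target when the labels carry independent Gaussian noise, as heterodyne labels do.
- **S3.** The risk is $\|V-U\|^2$, and the data are $U$.

**Lemma 5.** Let $\mathcal J$ be a semialgebraic set of pairs $(V,\xi)$, with $\xi\in\mathcal T_V$, of dimension less than $n$. In each of S1–S3, for almost all data, no second-order critical point $\theta$ of $f$ has $(V(\theta),\operatorname{grad}F(V(\theta)))\in\mathcal J$.

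*Proof.* The set $\mathcal J$ has codimension at least $n+1$ in the tangent bundle.

*S2.* The map $(V,Y)\mapsto(V,-2\Pi_V(YX^\dagger))$ is a submersion. The preimage of $\mathcal J$ has codimension at least $n+1$, so forgetting $V$ leaves a null set.

*S1.* We may assume that $X$ has rank $M$. Put $\tilde x_j=\sqrt{p_j}\,x_j$, so that $B=U\tilde X\tilde X^\dagger$ in (4). By the polar decomposition, $(V,U,\tilde X)\mapsto(V,-2\Pi_VB)$ is a submersion. The preimage of $\mathcal J$ again has codimension at least $n+1$.

The analytic map $(V,U,X)\mapsto(V,U,\tilde X)$ has discrete fibers. Indeed, $x_j=\lambda\tilde x_j$, where $\lambda>0$ solves

$$\lambda^2\psi'\big(\lambda^2\|(V-U)\tilde x_j\|^2\big)=1,$$

and the left side is analytic and vanishes at $\lambda=0$. For $X$ in a closed ball the map is thus subanalytic with finite fibers, so taking preimages does not increase dimension. Forgetting $V$ leaves a null set.

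*S3.* If the claim fails, there is a $C^2$ choice $\theta(U)$ of such points on an open set of targets. Put $V=V(\theta(U))$ and $W=V^\dagger U$. The pair $(V,\operatorname{grad}F)$ determines $V$ and $W-W^\dagger$.

If distinct eigenvalues of $W$ have distinct imaginary parts, this leaves at most $2^M$ choices for $U$. Such targets form a set of dimension less than $n$. On a smaller open set, $W$ therefore has differentiable eigenvalues $w_1\ne w_2=-\bar w_1$, with unit eigenvectors $v_1,v_2$. Note that $\operatorname{Re}w_1\neq0$.

Let the variation $\dot U=iUH$ induce $\dot\theta$ and $\dot V=iVK(H)$, with $H$ and $K(H)$ Hermitian. For a second variation $H'$, differentiating $\nabla f=0$ gives

$$q(H,H'):=\langle iUH,\,iVK(H')\rangle=\tfrac12\nabla^2f(\dot\theta,\dot\theta').$$

Thus $q$ is symmetric and positive semidefinite. Put $\ell(H)=v_1^\dagger Hv_1+v_2^\dagger Hv_2$. Since $\dot w_j=iw_jv_j^\dagger(H-K(H))v_j$ and $w_1w_2=-1$, we have $\ell(K(H))=\ell(H)$. For $H_0=v_1v_1^\dagger-v_2v_2^\dagger$, this yields

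$$q(H_0,H')=\operatorname{Re}\operatorname{tr}\big(H_0W^\dagger K(H')\big)=(\operatorname{Re}w_1)\,\ell(H').$$

Hence $q(H_0,H_0)=0$ while $q(H_0,I)\ne0$. This is impossible for a positive semidefinite form. ∎

**Theorem 1.** *(Absence of traps)* Let the mesh be universal.

(a) In each of S1–S3, for almost all data, every local minimum of $f$ is global.

(b) For every $U$ and $X$, with exact labels, every $\theta$ is joined to a global minimizer by a path on which $f\le f(\theta)$.

(c) Let $\Phi$ be any $C^2$ function on $U(M)$. For almost every $B\in\mathbb C^{M\times M}$, each local minimum $\theta$ of $\Phi(V(\theta))-\langle B,V(\theta)\rangle$ gives a local minimum $V(\theta)$ of $\Phi-\langle B,\cdot\rangle$ on $U(M)$.

*Proof.* For each open box $Q$ with rational endpoints, let

$$\mathcal J_Q=\{(V,\xi):\ V\in V(Q)\text{ is a critical value},\ \xi\in\mathcal T_V,\ \xi\perp\mathcal D_Q(V)\}.$$

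By Lemma 3, the part where $\dim\mathcal D_Q(V)=r<n$ has dimension at most $(r-1)+(n-r)$. The remaining part has $\xi=0$ and lies over the critical values. Hence $\dim\mathcal J_Q<n$.

Let $\theta$ be a local minimum of $f$, and choose $Q\ni\theta$ on which $f\ge f(\theta)$. Every point of $Q$ with the same unitary $V=V(\theta)$ is also a local minimum, and so is critical. Therefore $\operatorname{grad}F(V)\perp\mathcal D_Q(V)$.

There are countably many boxes, so Lemma 5 shows that, for almost all data, $V$ is not a critical value. The mesh is then an open map at $\theta$, and $V$ is a local minimum of $F$. Lemma 4 proves (a).

The same argument proves (c). An exceptional $B$ has the form $\operatorname{grad}\Phi(V)-\xi+VH$, with $(V,\xi)$ in some $\mathcal J_Q$ and $H$ Hermitian. These matrices lie in countably many $C^1$ images of manifolds of dimension less than $2n$, so they form a null set.

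For (b), suppose that the component of $\theta$ in $\{f\le f(\theta)\}$ contains no zero of $f$. Take a compact neighborhood of it that misses the other components. Then $f>0$ on this neighborhood and $f>f(\theta)$ on its boundary. Both inequalities persist under small changes of $(U,X)$. Minimizing over the neighborhood gives a spurious local minimum for an open set of data, contrary to (a). Components are path connected, so (b) follows. ∎

Part (c) makes no reference to coherent states. After an arbitrarily small random linear perturbation of any smooth cost, the mesh contributes no local minima of its own.

For the triangular mesh we can also exclude degenerate saddles.

**Theorem 2.** *(Gradient descent on the triangular mesh)* For the triangular mesh, in each of S1–S3 and for almost all data, every second-order critical point of $f$ is a global minimizer. For each fixed step $0<h<1/\max_\theta\|\nabla^2f\|_{\rm op}$, the iteration $\theta\mapsto\theta-h\nabla f(\theta)$ converges to a global minimizer from almost every starting point.

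*Proof.* For $\xi\in\mathcal T_V$, put $g_\xi(\theta)=\langle\xi,V(\theta)\rangle$. Let $\mathcal J$ consist of the pairs $(V,\xi)$, with $V$ a critical value, for which some $\theta$ satisfies $V(\theta)=V$, $\nabla g_\xi(\theta)=0$, and

$$dV_\theta(k)=0,\quad\nabla^2g_\xi(k,k)=0\quad\Longrightarrow\quad\nabla^2g_\xi(k,\cdot)=0.\tag{5}$$

The hypothesis of (5) holds whenever $k$ is the velocity of a $C^2$ curve through $\theta$ along which $V$ is constant.

Let $\theta$ be second-order critical and take $\xi=\operatorname{grad}F(V(\theta))$. The function $F-\langle\xi,\cdot\rangle$ is critical at $V(\theta)$, so $\nabla^2f(k,\cdot)=\nabla^2g_\xi(k,\cdot)$ whenever $dV(k)=0$. Positivity of $\nabla^2f$ gives (5).

It thus suffices to show $\dim\mathcal J<n$. Lemma 5 then says that, for almost all data, $V(\theta)$ is not a critical value. It is therefore second-order critical for $F$, and Lemma 4 applies.

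*Step 1: $\xi$ is normal to the cell.* For $(V,\xi)\in\mathcal J$, the vector $\xi$ is orthogonal to $\operatorname{im}dV_\theta$. If $\sin\alpha_t=0$, apply (5) to the line of Lemma 1(c) and differentiate (1) along that line. This gives $\xi\perp[iS_t(\phi_t+\pi/2)]_t$. Lemmas 1 and 2 now show that $\xi$ is normal to the cell of $V$.

*Step 2: full dimension forces tangency.* The normal bundle of each cell has dimension $n$. Over the open cell, $\xi=0$ and $V$ is a critical value, so that part of $\mathcal J$ has smaller dimension. If $\dim\mathcal J=n$, there is therefore a unitary $V$ outside the open cell such that $(V,\xi)\in\mathcal J$ for an open set of normal vectors $\xi$.

Choose a $C^2$ witness $\theta(\xi)$ on a smaller open set. Differentiating $\nabla g_\xi(\theta(\xi))=0$ in a normal direction $\xi'$ gives $\nabla g_{\xi'}+\nabla^2g_\xi(k,\cdot)=0$, where $k$ is the velocity of $\theta(\xi)$. The second term vanishes by (5). Since $\xi'$ is arbitrary, $\operatorname{im}dV_\theta$ is tangent to the cell.

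*Step 3: tangency is impossible.* Since $V$ is outside the open cell, some gate is in the bar state. Let $K_k$ be the first chain containing one, and let $m\ge k$ be the least mode index of a bar gate in $K_k$. Call its angle $\alpha$. The vector $v=K_ke_k$ satisfies $v\in\mathbb C^m$ and $\partial_\alpha v\notin\mathbb C^m$.

For $l<k$, the matrix $K_l^\dagger$ fixes $\mathbb C^{l-1}$ and is upper Hessenberg, with nonzero subdiagonal entries in columns $l,\dots,M-1$. Hence $K_l^\dagger\mathbb C^a+\mathbb C^l=\mathbb C^{a+1}$ for $l-1\le a<M$. With $K=K_1\cdots K_{k-1}$ and $j=m-k+1$, induction gives

$$K\mathbb C^m=\mathbb C^j\oplus K\mathbb C^{k-1}.$$

Up to phases, the first $k$ columns of $V$ are $Ke_1,\dots,Ke_{k-1},Kv$. Therefore

$$e_1\wedge\dots\wedge e_j\wedge Ve_1\wedge\dots\wedge Ve_k$$

vanishes at $\theta$, but its derivative in $\alpha$ does not. Its coefficients are $k\times k$ minors of a lower left submatrix, so it vanishes on the entire cell. This contradicts Step 2 and proves the first assertion.

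For an analytic function on a torus, gradient descent with the stated step converges to a single critical point, by the Łojasiewicz argument of Ref. [22]. The starting points whose limit has a negative Hessian eigenvalue form a null set [23]. The second assertion follows. ∎

## IV. Convergence bounds

The preceding theorems give no rate. To obtain one, we keep the mesh away from its singular settings by changing the labels gradually. In this section the mesh is minimal and the risk is least squares.

Rescale $X$ so that its $M$ singular values lie in $[1/\chi,1]$. Let $Y=UX+\eta\Gamma$, where $\Gamma$ has independent standard complex Gaussian entries and is drawn once.

**Algorithm 1.** *Gradient descent with gradually introduced labels.*

1. Choose $\theta_0$, independently of $\Gamma$, so that $V_{\rm in}=V(\theta_0)$ is Haar distributed. Ref. [24] gives a direct method for the standard meshes.
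2. For $0\le\lambda\le1$, let $Y_\lambda=(1-\lambda)V_{\rm in}X+\lambda Y$ and $f_\lambda(\theta)=\|V(\theta)X-Y_\lambda\|^2$.
3. For $j=0,\dots,N-1$, set $\theta_{j+1}=\theta_j-h\,(\nabla f_{j/N}(\theta_j)+\zeta_j)$. Here $\zeta_j$ is the error in the measured gradient.

The set to be avoided is

$$\Sigma=\{V(\theta):\ \sin\alpha_t=0\text{ for some }t\}.$$

It contains the complement of the open cell.

**Lemma 6.** The set $\Sigma$ has dimension at most $n-2$. It is the zero set in $U(M)$ of a polynomial in $V,\bar V$ of degree at most $2M^4$.

*Proof.* The settings with $\sin\alpha_t=0$ have dimension $n-1$. By Lemma 1(c), the mesh map has fibers of positive dimension on them. This proves the first claim.

Suppose that no gate is in the bar state, and put $w_t=s_1\cdots s_t$. For $R\in\mathcal R$, one row operation shows that $RG_t\in(I+zE_{m_t,m_t+1})s_t\mathcal R$ for some $z$. By induction,

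$$V_t\in\Omega_tw_t\mathcal R,\qquad\Omega_t=\prod_{\tau=1}^t(I+z_\tau E_{p_\tau q_\tau}),$$

where $p_\tau<q_\tau$ are the labels exchanged at step $\tau$. A pair exchanged after step $t$ is still in its original order at step $t$. Thus $w_t^{-1}\Omega_t^{-1}\Omega_Lw_t\in\mathcal R$, and $V_t\in\Omega_Lw_t\mathcal R$ for every $t$.

The $j$th column of $\Omega_L$ spans $\mathbb C^j\cap V\mathbb C^{M+1-j}$. By Cramer's rule it can be rescaled to a polynomial in $V$ of degree at most $M$, nonzero on the open cell. Call the rescaled matrix $\Omega$.

Gate $t$ is in the cross state exactly when the leading $m_t\times m_t$ minor of $G_t=V_{t-1}^\dagger V_t$ vanishes. That minor is a nonzero multiple of the same minor of $w_{t-1}^\dagger\Omega^\dagger\Omega w_t$, which has degree at most $2M^2$. The product of these $L$ polynomials with $\prod_k\det V^{(k)}$ defines $\Sigma$. ∎

**Lemma 7.** If $\operatorname{dist}(V(\theta),\Sigma)\ge d$, with $0<d\le1$, then every $\dot V\in\mathcal T_V$ equals $dV_\theta(k)$ for some $k$ with $\|k\|\le CM^4d^{-3}\|\dot V\|$.

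*Proof.* Since $\|\partial_{\alpha_t}V\|=1$, moving $\alpha_t$ to the nearest multiple of $\pi$ shows that $|\sin\alpha_t|\ge2d/\pi$.

Next, write $\sigma_{\min}(V^{(l)})=\sin\tau$. Some unit vector of $V\mathbb C^l$ makes the angle $\tau$ with $\mathbb C^{M-l}$. A plane rotation through $\tau$ moves $V$ by at most $\sqrt2\,\tau$ and makes this block singular. Hence $\sigma_{\min}(V^{(l)})\ge\sqrt2d/\pi$.

Let $P_j$ be the oblique projection onto $\mathbb C^j$ along $V\mathbb C^{M-j}$. For $0<j<M$, one has $\|I-P_j\|_{\rm op}=1/\sigma_{\min}(V^{(M-j)})$. So $\|P_j\|_{\rm op}\le C/d$ for all $j$. Also $P_jP_l=P_{\min(j,l)}$. With $A=\dot VV^\dagger$, set

$$\beta=\sum_{j=1}^MP_jA(P_j-P_{j-1}).$$

Then $\beta$ preserves each $\mathbb C^j$, and $A-\beta$ preserves each $V\mathbb C^j$. Thus $\dot V=\beta V+V\beta'$ with $\beta,\beta'$ upper triangular, and $\|\beta\|\le CMd^{-2}\|\dot V\|$.

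Apply Lemma 2. By Lemma 1, each $[u_t]_t$ has a preimage of norm at most $CM\|u_t\|/d$, and the final diagonal term has one of norm at most $CM\|\dot V\|$. Summing over fewer than $M^2$ terms gives the bound. ∎

We use the following case of the tube theorem of Basu and Lerario [25]. Let $\mathcal A\subset\mathbb R^n$ have dimension at most $n-2$ and be the common zero set of polynomials of degree at most $q$. Then a uniform point in any ball of radius $\rho$ lies within $r$ of $\mathcal A$ with probability at most $(Cnqr/\rho)^2$.

**Lemma 8.** Let $W$ have a density with respect to Haar measure whose logarithm is $\kappa$-Lipschitz. Then

$$\Pr[\operatorname{dist}(W,\Sigma)\le r]\le CM^{14}(1+\kappa)^2r^2 .$$

*Proof.* We may assume $r\le1/2$. Let $H$ be independent and uniform in the ball of Hermitian matrices of radius $\rho=1/(1+\kappa)$. Put $c(H)=(I+iH/2)(I-iH/2)^{-1}$. Since $\|c(H)-I\|\le\rho$, the density of $Wc(H)$ is at least $1/e$ times that of $W$. It suffices to bound the probability for $Wc(H)$ with $W$ fixed.

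By Lemma 6, after clearing denominators, $\mathcal A=\{H:Wc(H)\in\Sigma\}$ is defined by polynomials of degree at most $4M^5$. Its dimension is at most $n-2$. The map $c^{-1}$ is $16$-Lipschitz on the unitaries within $3/2$ of $I$. So $\operatorname{dist}(Wc(H),\Sigma)\le r$ implies $\operatorname{dist}(H,\mathcal A)\le16r$. The tube theorem completes the proof. ∎

**Theorem 3.** *(Polynomial convergence for every target)* There is an absolute constant $c$ with the following property. Take any minimal mesh, any $U\in U(M)$, and $\eta,\epsilon,\delta\in(0,1)$. Put $\Lambda=M\chi/(\eta\epsilon\delta)$. Run Algorithm 1 with

$$h=\frac{\sqrt\delta}{8M^3},\qquad N\ge\Lambda^c,\qquad\|\zeta_j\|\le\Lambda^{-c}.$$

With probability at least $1-\delta$, the unitary $V(\theta_N)$ is within $\epsilon$ of the minimizer of $\|VX-Y\|^2$ over $U(M)$, and

$$\|V(\theta_N)-U\|\le\epsilon+\frac{4\chi^2M\eta}{\sqrt\delta}.$$

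In particular, $\eta=\epsilon\sqrt\delta/(4\chi^2M)$ gives error at most $2\epsilon$ after $\operatorname{poly}(M,\chi,1/\epsilon,1/\delta)$ steps.

*Proof.* Call a positive quantity *inverse polynomial* if it is at least $\Lambda^{-C}$. Write the polar decomposition

$$B_\lambda=Y_\lambda X^\dagger=W_\lambda P_\lambda .$$

The excess risk is

$$e_\lambda(\theta):=f_\lambda(\theta)-\min f_\lambda=2\langle W_\lambda-V(\theta),B_\lambda\rangle=\|(V(\theta)-W_\lambda)P_\lambda^{1/2}\|^2.\tag{6}$$

For polar factors $W,W'$ of matrices $B,B'$, the same identity and $\langle W-W',B'\rangle\le0$ give

$$\|W-W'\|\le2\|B-B'\|/\sigma_{\min}(B).\tag{7}$$

*Step 1: the start of the path.* Let $\Xi=(XX^\dagger)^{1/2}$ and $A_\lambda=(1-\lambda)V_{\rm in}+\lambda U$. Then

$$B_\lambda=(A_\lambda\Xi+\lambda\eta\Gamma')\Xi,$$

where $\Gamma'=\Gamma X^\dagger\Xi^{-1}$ is an $M\times M$ standard complex Gaussian matrix. Put $b=4M/\sqrt\delta$. By Markov's inequality, $\|\Gamma'\|\le b/2$ except with probability $\delta/4$. In that case $\|B_\lambda\|\le b$ and $\|dB_\lambda/d\lambda\|\le b$.

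By Lemma 8, there is an inverse polynomial $d_0\le1$ with $\operatorname{dist}(V_{\rm in},\Sigma)\ge d_0$, except with probability $\delta/4$. Let $\lambda_0=d_0/(4\chi^2b)$. Since $B_0=V_{\rm in}\Xi^2$, the derivative bound and (7) give, for $\lambda\le\lambda_0$,

$$\sigma_{\min}(B_\lambda)\ge\frac1{2\chi^2},\qquad\operatorname{dist}(W_\lambda,\Sigma)\ge\frac{d_0}2 .$$

*Step 2: the rest of the path.* Condition on $V_{\rm in}$. For any fixed matrix $A$,

$$\Pr[\sigma_{\min}(A+\Gamma')\le x]\le M^2x^2 .$$

Indeed, this event puts some column within $\sqrt Mx$ of the span of the others, which has probability at most $Mx^2$ for each column.

For $0<\mu\le1/(2\chi^2)$, cover $[\lambda_0,1]$ by a grid with spacing at most $\mu/b$ and at most $2b/\mu$ points. The probability that $\sigma_{\min}(B_\lambda)\le2\mu$ at some grid point is at most $8bM^2\chi^2\mu/(\lambda_0\eta)^2$. An inverse polynomial $\mu$ makes this at most $\delta/4$. Outside the exceptional events, $\sigma_{\min}(B_\lambda)\ge\mu$ on $[0,1]$, and $W_\lambda$ is $(2b/\mu)$-Lipschitz by (7).

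For fixed $\lambda\ge\lambda_0$, Lebesgue measure on $B_\lambda$ is invariant under left multiplication by unitaries. Hence, conditional on $P_\lambda$, the Haar density of $W_\lambda$ is proportional to

$$\exp\big(2\langle WP_\lambda,A_\lambda\rangle/(\lambda\eta)^2\big).$$

When $\|P_\lambda\|\le b$, its logarithm is $\kappa$-Lipschitz with $\kappa=2b/(\lambda_0\eta)^2$.

For $0<d\le d_0/2$, take a second grid with spacing at most $d\mu/(2b)$ and at most $4b/(d\mu)$ points. By Lemma 8, the probability that some grid point has both $\|P_\lambda\|\le b$ and $\operatorname{dist}(W_\lambda,\Sigma)\le2d$ is at most $CM^{14}(1+\kappa)^2bd/\mu$. An inverse polynomial $d$ makes this at most $\delta/4$.

Altogether, with probability at least $1-\delta$, the bounds of Step 1 hold and

$$\sigma_{\min}(B_\lambda)\ge\mu,\qquad\operatorname{dist}(W_\lambda,\Sigma)\ge d\qquad\text{for all }\lambda\in[0,1].\tag{8}$$

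*Step 3: gradient descent follows the path.* Put $\bar e=\mu\min(d/2,\epsilon)^2$. Suppose $e_\lambda(\theta)\le\bar e$, and let $\Delta=V(\theta)-W_\lambda$. By (6) and (8), $\|\Delta\|\le\sqrt{e_\lambda/\mu}\le d/2$.

The projection $\Pi_V\Delta$ equals $\Delta-\frac12V\Delta^\dagger\Delta$. The derivative of the risk in this direction is

$$\operatorname{tr}P_\lambda\Big(2\Delta^\dagger\Delta-\tfrac12(\Delta^\dagger\Delta)^2\Big)\ge e_\lambda(\theta).$$

Since $\operatorname{dist}(V(\theta),\Sigma)\ge d/2$, Lemma 7 realizes this direction with a phase velocity of norm at most $CM^4d^{-3}\sqrt{e_\lambda/\mu}$. Therefore

$$\|\nabla f_\lambda(\theta)\|^2\ge\nu\,e_\lambda(\theta)\tag{9}$$

for an inverse polynomial $\nu\le1$.

Every second partial derivative of $V$ has norm at most $1$, so $\|\nabla^2f_\lambda\|_{\rm op}\le2bM^2=1/h$. A step with gradient error $\zeta$ thus increases $f_\lambda$ by at most $\frac h2(\|\zeta\|^2-\|\nabla f_\lambda\|^2)$. Changing $\lambda$ by $1/N$ changes the excess risk by at most $4\sqrt Mb/N$. If $e_{j/N}(\theta_j)\le\bar e$, then (9) gives

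$$e_{(j+1)/N}(\theta_{j+1})\le\Big(1-\frac{h\nu}2\Big)\bar e+\frac h2\|\zeta_j\|^2+\frac{4\sqrt Mb}N\le\bar e,$$

provided $c$ is large enough. Since $e_0(\theta_0)=0$, induction yields $\|V(\theta_N)-W_1\|\le\epsilon$.

Finally, (7) applied to $U\Xi^2$ and $B_1$ gives $\|W_1-U\|\le\chi^2\eta b$, as required. ∎

Algorithm 1 needs no classical description of $U$. The label state is obtained by attenuating the amplitude of $|Ux_j\rangle$ by the factor $\lambda$ and applying a known displacement. The risk is sinusoidal in each phase, so

$$\partial_lf_\lambda(\theta)=\tfrac12\big[f_\lambda(\theta+\tfrac\pi2e_l)-f_\lambda(\theta-\tfrac\pi2e_l)\big].$$

Both terms are measured by Poisson photon counts. Because the theorem tolerates inverse polynomial gradient errors, a number of shots and a total energy polynomial in $\Lambda$ and $T$ suffice.

## V. Discussion

The nearest-neighbor structure takes the place of overparametrization in these results. It forces singular motion to be organized by Bruhat cells, which are defined by minors, and a phase shifter can only change a minor to first order. This excludes traps for generic data. It also bounds the conditioning of a minimal mesh by a fixed power of the distance to a set of codimension two, which a random path avoids. Theorem 3 gives a rigorous role to the Haar initialization recommended on numerical grounds in Ref. [5].

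Several restrictions remain. Setting S1 uses Lebesgue measure on training sets. It covers the fixed-total-energy ensemble of Ref. [4] for almost every energy, but does not by itself cover training states of exactly equal energies. The exponent in Theorem 3 is large and has not been optimized. On the rectangular mesh we have excluded generic local minima, but have not proved that gradient descent with fixed labels avoids all degenerate saddles. Finally, the proofs assume lossless, exactly balanced beamsplitters and adjacent couplings. Fabrication errors, and the longer delay loops used in time-multiplexed processors, require a separate analysis.
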